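# Simultaneous Detection of Many Sparse Mixtures with Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—A search for a rare subpopulation usually examines many features of the same individuals, and each feature gives its own sparse mixture test. We determine how many such tests can be released together under (ϵ, δ)-differential privacy, for independent features and ϵ ≤ 1. First, consider K tests between any two known distributions, where a feature may also follow any mixture of the two. For all δ ≤ ϵ/√K we find the sample complexity up to universal constants. It depends on δ only through an additive term min{K, log(ϵ/δ)}/ϵ. Second, we find the detection boundary in terms of the sparsity, ϵ, δ and the number K of non-null features. Here we assume a standard normal null, non-degenerate signals satisfying the regularity condition of Cai and Wu, polynomially many features, and δ ≤ 1/n. At constant ϵ and K = nᵃ with a < 1, the non-private boundary of a single test is attainable for all features at once, even with δ = 0. For a > 1 the boundary is strictly worse, and δ = 0 permits no detection at all. The boundary is attained by an exponential-time procedure that knows neither K nor the alternatives.**

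## I. Introduction

In many applications a signal is carried by a small fraction of the individuals in a study, and it is not known which measurement will show it. In cancer outlier analysis, for example, each of thousands of genes is tested for overexpression in a small subset of patients [5]. The result is a list of genes. Every patient contributes to every test, so a privacy guarantee has to cover the whole list.

Without privacy, the detection boundary for one sparse Gaussian mixture is due to Ingster [2]. Donoho and Jin [3] attained it adaptively by higher criticism, and Cai and Wu [4] treated general signals. Zhang [1] studied one such test under differential privacy [6]. That paper shows that detection fails when $n\epsilon\to0$ and $n\delta\to0$. It gives a noisy higher criticism test for the non-private region when $\epsilon^2\log\log n/\log(1.25/\delta)\to\infty$, and it asks for the precise boundary in the model and privacy parameters. If the budget is divided among $K$ tests by composition, this sufficient condition fails once $K$ is of order $\log\log n$.

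For one pair of simple hypotheses, Canonne *et al.* [7] found the private sample complexity up to constants; see [8] for recent work on efficiency. For many decisions, the main lower bounds come from packing [10] and fingerprinting [11]. Steinke and Ullman showed that $K$ marginals of a worst-case database need order $\sqrt{K\log(1/\delta)}/\epsilon$ records [12], and they gave lower bounds for multiple testing of Bernoulli means with a constant gap [13]. Related work covers false discovery rates [9], product distributions [14], direct sums in learning [16], and support recovery [23]. Kaplan *et al.* [15] charge each individual only for the positive answers to which that individual contributes, with noise polynomial in $\log(1/\delta)$. Brown *et al.* [17] obtain an additive $\log(1/\delta)/\epsilon$ term for Gaussian mean estimation when the sample size exceeds the dimension. To our knowledge, these works give neither the cost of $K$ tests for a general pair of distributions nor a boundary for many sparse mixtures.

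We make three contributions, all for independent features and $\epsilon\le1$.

First, we prove a nonasymptotic lower bound for $K$ simultaneous tests between any two distributions, with intermediate mixtures allowed. For $\delta\le\epsilon/\sqrt K$ we match it up to universal constants. This extends the characterization in [7] from one test to every $K$.

Second, the matching procedure has an additive dependence on $\log(1/\delta)$, even with far fewer individuals than features. For Bernoulli features, the worst-case product $\sqrt{K\log(1/\delta)}$ of [12] is replaced by a sum.

Third, for the Gaussian null and the signal class of [1], [4], we obtain the simultaneous detection boundary and attain it adaptively. We assume $\delta\le1/n$, polynomially many features, and a non-degeneracy condition stated in Theorem 5. At constant $\epsilon$, the conclusion of [1] that privacy leaves the boundary unchanged extends from one test to $n^a$ non-null features for every $a<1$, and fails for $a>1$. The single-test boundary is the case $a=0$; for a known alternative, that case can also be derived from [7].

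Section II sets up the problem. Section III gives the matching bounds. Section IV constructs the procedures and states the boundary. Section V gives examples, and Section VI concludes. The theorems are proved in the Appendix.

## II. Preliminaries

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $[z]_0^1=\max(0,\min(z,1))$ and $\log(\epsilon/0)=\infty$.

### A. Simultaneous Detection of Sparse Mixtures

The database $\mathbf X=(X_{ij})$ has $n$ rows, one per individual, and $d$ columns, one per feature. Its entries are independent and are identically distributed within each column. A procedure returns $T\in\{0,1\}^d$, where $T_j=1$ rejects the null hypothesis for feature $j$.

In the basic problem $d=K$, two densities $p\ne q$ are known, and

$$X_{ij}\sim(1-\theta_j)p+\theta_jq,\qquad \theta\in[0,1]^K. \tag{1}$$

When $q=(1-\lambda)p+\lambda g$, feature $j$ is a sparse mixture with signal fraction $\theta_j\lambda$. We require a correct decision only at $\theta_j=0$ and $\theta_j=1$, and define the risk

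$$R(T)=\max_{j}\Big\{\sup_{\theta:\theta_j=0}\mathbf P_\theta(T_j=1)+\sup_{\theta:\theta_j=1}\mathbf P_\theta(T_j=0)\Big\}. \tag{2}$$

For $K=1$ this is the usual sum of error probabilities. The intermediate values of $\theta_j$ represent signals too rare to be of interest. They matter: if $p,q$ have disjoint supports and $\theta\in\{0,1\}^K$, every row reveals the same vector $\theta$, which can be released privately from $O(\log(1/\delta)/\epsilon)$ rows.

For the detection boundary we follow [1], [4]. The null $p$ is $N(0,1)$, and the signal density $g_n$ satisfies

$$\frac{\log(g_n/p)(u\sqrt{2\log n})}{\log n}\to\alpha(u)\quad\text{uniformly in }u\in\mathbb R, \tag{3}$$

for a measurable function $\alpha:\mathbb R\to\mathbb R$. Define the nondecreasing function

$$\Psi(\omega)=0\vee\operatorname*{ess\,sup}_{u\in\mathbb R}\Big\{\alpha(u)-u^2+\frac{u^2\wedge\omega}{2}\Big\},\qquad\omega>0. \tag{4}$$

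For one feature with $\lambda=n^{-\beta}$ and $\Psi(1)>0$, the non-private boundary is $\beta=1/2+\Psi(1)$ [4].

### B. Differentially Private Procedures

**Definition 1** ([6])**.** *A procedure $T$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbf P(T(\mathbf x)\in E)\le e^\epsilon\mathbf P(T(\mathbf x')\in E)+\delta$ for every event $E$ and all databases $\mathbf x,\mathbf x'$ that differ in at most one row.*

We always take $0<\epsilon\le1$. Privacy is required for all databases, whether or not they are typical of the model. Iterating the definition gives, for arbitrary $\mathbf x,\mathbf x'$,

$$\mathbf P(T(\mathbf x)\in E)\le e^{n\epsilon}\{\mathbf P(T(\mathbf x')\in E)+\delta/\epsilon\}. \tag{5}$$

## III. Fundamental Bounds for Simultaneous Private Tests

Put $h=q-p$ and $\mathrm{TV}=\|h\|_1/2$. The difficulty of problem (1) is described by

$$\Lambda(m)=\sup\Big\{\int fh:\ |f|\le1,\ \int f^2(p+q)\le\frac1m\Big\},\qquad \Gamma=n\epsilon\,\Lambda(K\vee n\epsilon^2). \tag{6}$$

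The following lemma is a form of the clamping decomposition in [7]. All functions are restricted to $\{p+q>0\}$, and $\|h_1\|_*^2=\int h_1^2/(p+q)$.

**Lemma 1.** *For every $m>0$,*

$$\Lambda(m)=\min_{h=h_1+h_2}\big\{\|h_1\|_*/\sqrt m+\|h_2\|_1\big\}. \tag{7}$$

*The supremum in (6) is attained by some $f$ with $fh\ge0$.*

*Proof of Lemma 1.* The Cauchy–Schwarz inequality bounds $\Lambda(m)$ by the right side for every decomposition. If $\int_{h\ne0}(p+q)\le1/m$, equality holds for $f=\operatorname{sign}h$ and $h_1=0$.

Otherwise let $f$ be $h/(t(p+q))$ clamped to $[-1,1]$. By continuity we can choose $t>0$ so that $\int f^2(p+q)=1/m$. Take $h_1=tf(p+q)$. Then $\int fh_1=t/m=\|h_1\|_*/\sqrt m$ and $fh_2=|h_2|$, so equality holds again. □

The function $\Lambda$ is nonincreasing. Rescaling $f$, testing with $f=\operatorname{sign}(h)/\sqrt{2K}$, and using (7) with $\|h\|_*^2\le\|h\|_1$ give

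$$\Lambda(tm)\ge\frac{\Lambda(m)}{\sqrt t}\ \ (t\ge1),\qquad \Lambda(K)\ge\frac{\mathrm{TV}}{\sqrt K},\qquad \Lambda(m)\le\min\{2\,\mathrm{TV},\sqrt{2/m}\}. \tag{8}$$

**Theorem 1.** *Let $0\le\delta\le\epsilon\le1$. In problem (1), every $(\epsilon,\delta)$-DP procedure satisfies*

$$1-R(T)\le4\pi\Gamma+2\pi n\delta\,\mathrm{TV}, \tag{9}$$

*and the last term may be omitted if $\delta\le\epsilon/\sqrt K$. For every $t>0$ it also satisfies*

$$1-R(T)\le2t+e^{n\epsilon}\big(e^{-2t^2K}+\delta/\epsilon\big). \tag{10}$$

Inequality (10) is a standard packing bound [10]. Inequality (9) uses the score form of fingerprinting [11], [19], with the arcsine prior of Tardos [18]. We split the score according to (7), which is what makes the bound sharp for every pair $p,q$. The next theorem shows that there is no other obstruction.

**Theorem 2.** *If $\epsilon\le1$ and $\min\{K,\log(\epsilon/\delta)\}\le n\epsilon/320$, there is an $(\epsilon,\delta)$-DP procedure for problem (1) with $R(T)\le Ce^{-c\Gamma}$.*

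Let $n^*(K,\epsilon,\delta)$ be the smallest $n$ for which some $(\epsilon,\delta)$-DP procedure has $R(T)\le1/3$.

**Corollary 1.** *For all $p\ne q$, $K\ge1$, $\epsilon\le1$ and $0\le\delta\le\epsilon/\sqrt K$, up to universal constants,*

$$n^*(K,\epsilon,\delta)\asymp n^*(1,\epsilon,0)+\frac1{\epsilon\Lambda(K)}+\frac{\min\{K,\log(\epsilon/\delta)\}}{\epsilon}. \tag{11}$$

The first term is the single-test complexity characterized in [7]. The second is the cost of multiplicity and does not involve $\delta$. The third does not involve $p$ or $q$. In particular, if $n\epsilon\ge320K$, pure privacy needs no more samples than approximate privacy with $\delta=\epsilon/\sqrt K$, up to a constant factor.

## IV. Differentially Private Selection and an Adaptive Test

Both of our procedures use one selection rule. Its input is a matrix $Y$ with $n$ rows and entries in $[-1,1]$, whose columns are divided into $J$ nonempty groups. It tries to choose a column with a large mean from each group.

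Put $N=\lfloor n/8\rfloor$ and use only the first $8N$ rows. Let $\rho(z)=[z/32]_0^1$. For $s\in\mathbb R^{8N}$ and $k=0,\dots,4N$, define

$$M_s(t)=\sum_i\rho(s_i-t),\qquad L_k(s)=\int_{\mathbb R}\Big(\Big[\frac{M_s(t)-k}{4N}\Big]_0^1-\mathbf 1\{t<0\}\Big)dt. \tag{12}$$

Thus $L_k$ is a smoothed trimmed mean, which discards mass $k$ at the top and $4N-k$ at the bottom. We write $y^{i,z}$ for the vector $y$ with its $i$th coordinate replaced by $z$.

**Lemma 2.** *Let $N\ge2$.*

*(a) If $s,s'$ differ in at most one coordinate, then $L_{k+1}(s)\le L_k(s')$.*

*(b) $L_k$ is nondecreasing and $1/(4N)$-Lipschitz in each coordinate. For every real $u$, we have $|L_k(s)-u|\le32+\sum_i|s_i-u|/(4N)$.*

*(c) For every $s$, every $y\in[-1,1]^{8N}$, and $-1\le z_0\le z_1\le1$,*

$$\sum_i\big\{L_k(s+y^{i,z_1})-L_k(s+y^{i,z_0})\big\}\ge(z_1-z_0)/2.$$

*Proof of Lemma 2.* Part (a) follows from $M_s\le M_{s'}+1$.

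Raising one coordinate by $z$ adds to $M_s$ a nonnegative function with integral $z$. Also $L_k(u,\dots,u)\in[u-32,u]$. These two facts give (b).

For (c), let $\tilde s=s+y$. Choose $t_1<t_2$ with $M_{\tilde s}(t_1)=k+4N-1$ and $M_{\tilde s}(t_2)=k+1$. On $[t_1,t_2]$, changing one coordinate keeps $M$ within $[k,k+4N]$, where the clamp in (12) is inactive. The remaining values of $t$ contribute nonnegatively. Hence the $i$th difference is at least

$$\frac1{4N}\int_{z_0}^{z_1}\{\rho(s_i+z-t_1)-\rho(s_i+z-t_2)\}dz\ge\frac{z_1-z_0}{4N}\Big\{\rho(\tilde s_i-t_1)-\rho(\tilde s_i-t_2)-\frac18\Big\},$$

because $|z-y_i|\le2$ and $\rho$ is $1/32$-Lipschitz. Summing over $i$ gives $(z_1-z_0)(3N-2)/(4N)\ge(z_1-z_0)/2$. □

Let $\Sigma$ be the set of choices $\sigma$ of one column from each group, and let $S(\sigma)\in\mathbb R^{8N}$ be the sum of the chosen columns. Set

$$\eta=\epsilon/5,\quad\tau=\eta N,\quad\kappa=\tau/144,\quad W_k(\sigma)=e^{\kappa L_k(S(\sigma))},\quad V_k=\sum_\sigma W_k(\sigma).$$

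With $\operatorname{sig}(z)=1/(1+e^{-z})$, define a distribution on $\Sigma$, a stability score, and a release probability:

$$\begin{aligned}\mu_Y(\sigma)&\propto\sum_{k=N}^{3N}e^{\eta k}W_k(\sigma),\\ \chi(Y)&=\#\{1\le r\le N:V_{N-r}\le e^\tau V_{3N+r}\},\\ \phi(Y)&=\operatorname{sig}(\eta\chi(Y)-\tau/2)-\operatorname{sig}(-\tau/2).\end{aligned} \tag{13}$$

**The rule $\mathcal S$.** If $\tau<10$, return the failure symbol $\perp$. If $\tau\ge10$, return a uniform element of $\Sigma$ with probability $e^{-\tau/8}$. Otherwise, return a draw from $\mu_Y$ with probability $\phi(Y)$, and return $\perp$ with probability $1-\phi(Y)$.

This is an exponential mechanism [20] with a propose-test-release step [21]. Restricting the mechanism to large depths comes from [17], and a score based on ratios of volumes appears in [22]. The final mixing with a uniform output is a standard way to obtain pure privacy. Our observation is that, on independent data, the totals $V_k$ differ by factors of only $e^{O(\kappa)}$, however large $J$ is.

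**Theorem 3.** *Let $\epsilon\le1$.*

*(a) $\mathcal S$ is $(\epsilon,\delta)$-DP whenever $\min\{\log|\Sigma|,\log(\epsilon/\delta)\}\le n\epsilon/320$.*

*Suppose further that the entries of $Y$ are independent and are identically distributed within each column.*

*(b) If the entries of every column have variance at most $1/J$, then $\mathbf P(\perp)\le Ce^{-cn\epsilon}$.*

*(c) Let columns $j,j'$ lie in the same group, with entry variances at most $v$. Suppose the law of column $j$ stochastically dominates that of column $j'$, and their means differ by $\Delta>0$. Then $j'$ is chosen with probability at most $C\exp(-c\min\{n\epsilon\Delta,n\Delta^2/v\})$.*

We now construct an adaptive procedure $T^*$ for the null $P_0=N(0,1)$ and $d\le n^{O(1)}$ features. Let $\ell=\lceil(\log n)^2\rceil$, with $n$ large enough that $4d\le2^\ell$. Let $\mathcal I$ consist of the left and right half-lines with null probabilities $2^{-1},\dots,2^{-\ell}$. Divide the rows into $2\ell^4$ blocks of size $n'=\lfloor n/(2\ell^4)\rfloor$.

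Call $J\in\{2,4,8,\dots\}$ admissible if $J<4d$ and $\min\{J\ell,\log(\epsilon/\delta)\}\le n'\epsilon/320$. For each admissible $J$ and each $I\in\mathcal I$, start with all features active. For $\Delta=1/2,1/4,\dots$, put

$$w=\{1+(J\vee n\epsilon^2)(P_0(I)+2\Delta)\}^{-1/2}.$$

Stop when $n\epsilon w\Delta<\ell^5$. Until then, repeat the following steps $\ell$ times at each level $\Delta$, using a new block each time.

1. Assign the active features independently and uniformly to $J$ groups. Feature $j$ supplies the column $w\mathbf 1\{X_{ij}\in I\}$.
2. Add to each group a synthetic column of independent $w\cdot\mathrm{Bernoulli}(P_0(I)+\Delta/2)$ entries.
3. Run $\mathcal S$. Reject every feature that it chooses, and make those features inactive.

There are at most $\ell$ values of $J$ and at most $\ell$ levels. So there are at most $2\ell^4$ calls, and blocks can be assigned to them in advance.

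**Theorem 4.** *Let $\epsilon\le1$ and $d\le n^{O(1)}$. The procedure $T^*$ is $(\epsilon,\delta)$-DP. Suppose the features have arbitrary laws $F_j$, at most $K$ of which differ from $P_0$, where $1\le K\le d$ and $\min\{K,\log(\epsilon/\delta)\}\le n\epsilon/\ell^6$. Put $m=K\vee n\epsilon^2$. With probability $1-o(1)$, uniformly over these laws, $T^*$ rejects no null feature and rejects every feature $j$ such that, for some $I\in\mathcal I$,*

$$F_j(I)-P_0(I)\ge\ell^{11}\Big\{\frac{1+\sqrt{mP_0(I)}}{n\epsilon}+\frac{m}{(n\epsilon)^2}\Big\}. \tag{14}$$

To state the boundary, suppose that

$$\epsilon=n^{-\gamma+o(1)}\le1,\quad K=n^{a+o(1)}\le d\le n^{O(1)},\quad\delta\le1/n,\quad\log(1/\delta)=n^{b+o(1)}, \tag{15}$$

where $0\le\gamma<1$, $a,b\ge0$, and $b=\infty$ stands for $\delta=0$. Define

$$\nu=\max\{a,1-2\gamma\},\qquad\omega=\min\{\nu,2-2\gamma-\nu\},\qquad\beta^*=1-\gamma-\frac\nu2+\Psi(\omega), \tag{16}$$

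the last when $\omega>0$.

**Theorem 5.** *Assume (3) and (15), and let $\beta>0$. Let feature $j$ have density $(1-\lambda_j)p+\lambda_jg_n$, where $\lambda_j\in[0,1]$ and at most $K$ of the $\lambda_j$ are nonzero.*

*(a) Suppose $\omega>0$, $\Psi(\omega)>0$, $\min\{a,b\}<1-\gamma$ and $\beta<\beta^*$. With probability tending to one, $T^*$ rejects every feature with $\lambda_j\ge n^{-\beta}$ and no feature with $\lambda_j=0$.*

*(b) Suppose that $\omega>0$ and $\beta>\beta^*$, or that $\min\{a,b\}>1-\gamma$, or that $a>2-2\gamma$. Then every $(\epsilon,\delta)$-DP procedure has a feature $j$ whose worst-case error probabilities at $\lambda_j=0$ and $\lambda_j=n^{-\beta}$ sum to at least $1-o(1)$.*

The two parts use opposite standards. Part (a) makes no errors over all features, while part (b) rules out doing better than a random guess on a single feature. The total number $d$ of features does not affect the boundary. The parameter $\delta$ decides whether detection is possible at all, and otherwise does not move $\beta^*$.

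## V. Examples

**Gaussian shifts.** For $g_n=N(\sqrt{2r\log n},1)$ with $r>0$, we have $\alpha(u)=2u\sqrt r-r$. Therefore

$$\Psi(\omega)=\begin{cases}r,&r\le\omega/4,\\ \omega/2-(\sqrt\omega-\sqrt r)_+^2,&r>\omega/4,\end{cases}$$

which is always positive. Table I lists the phases of (16) for $\gamma<1/2$.

| Number of non-null features | $\beta^*$ | Condition on $\delta$ |
|---|---|---|
| $a\le1-2\gamma$, $a<1-\gamma$ | $1/2+\Psi(1-2\gamma)$ | none; $\delta=0$ is allowed |
| $1-2\gamma<a<1-\gamma$ | $1-\gamma-a/2+\Psi(a)$ | none; $\delta=0$ is allowed |
| $1-\gamma<a<2-2\gamma$ | $1-\gamma-a/2+\Psi(2-2\gamma-a)$ | attained if $b<1-\gamma$; no detection if $b>1-\gamma$ |
| $a>2-2\gamma$ | no detection | |

TABLE I: Phases of the simultaneous detection boundary, for $\delta\le1/n$.

At constant $\epsilon$, the first row is the non-private boundary for every $a<1$. For $1<a<2$, the boundary falls by at least $(a-1)/2$.

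**Dividing the budget.** Let $\epsilon$ be constant and $0<a<1$. Suppose each feature is tested separately with budget $\epsilon/\sqrt K$, which is more than advanced composition allows. Theorem 5(b) for one feature, with $\gamma=a/2$, shows that any such test fails for $\beta>1/2+\Psi(1-a)$. For $r=1/2$ and $a=0.8$ this limit is $0.6$. In the same setting $T^*$ reaches $\beta^*=\sqrt2-1/2\approx0.914$, with $\delta=0$.

**Bernoulli features.** If $p,q$ are point masses at $0$ and $1$, then $\Lambda(m)=\min\{2,\sqrt{2/m}\}$. For $\delta\le\epsilon/\sqrt K$, Corollary 1 becomes

$$n^*\asymp\frac{\sqrt K+\min\{K,\log(\epsilon/\delta)\}}{\epsilon}.$$

The same order suffices to estimate the $K$ means with expected average error $1/10$. To see this, use $100$ blocks. In block $k$, pair every column with a synthetic $\mathrm{Bernoulli}(k/100)$ column, scale by $K^{-1/2}$, and run $\mathcal S$. Estimate $\theta_j$ by the fraction of blocks in which column $j$ is chosen. By Theorem 3, the error is at most $0.02$ with probability at least $0.99$, provided the constant in the sample size is large.

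For $\epsilon=1$ and $\delta=e^{-\sqrt K}$, independent features thus need order $\sqrt K$ records. Worst-case databases need order $K^{3/4}$ [12].

## VI. Conclusion

For independent features, we have determined the sample complexity of $K$ simultaneous private tests and the detection boundary for many sparse mixtures. At constant $\epsilon$, the single-test boundary survives for $n^a$ non-null features when $a<1$ and is lost when $a>1$.

We have not treated the equality cases of Theorem 5 or dependent features. Our selection rule also sums over exponentially many choices. When $\delta$ is polynomially small, factors of $\log(1/\delta)$ do not affect the exponents, and we do not claim that a new mechanism is needed there. It would be interesting to know whether the bound (11) can be attained in polynomial time for $\delta=0$ or exponentially small $\delta$.

## Appendix

*Proof of Theorem 1.* Let $\psi_j(\theta)=\mathbf P_\theta(T_j=1)$, which is a polynomial in $\theta$. Put $r_j=(1-\theta_j)p+\theta_jq$ and $w_j=\sqrt{\theta_j(1-\theta_j)}$. For $0<\theta_j<1$,

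$$\frac{\partial\psi_j}{\partial\theta_j}=\sum_i\mathbf E_\theta\Big[T_j\frac{h(X_{ij})}{r_j(X_{ij})}\Big].$$

By (2), the integral of this derivative over $\theta_j\in[0,1]$ is at least $1-R(T)$, whatever the other coordinates are. Draw the $\theta_j$ independently with density $1/(\pi w_j)$, and set $U_{ij}=w_jh(X_{ij})/r_j(X_{ij})$. Then

$$K(1-R(T))\le\pi\sum_{i,j}\mathbf E[T_jU_{ij}]. \tag{17}$$

Take the optimal decomposition in (7) for $m=K\vee n\epsilon^2$. Since $\int h=0$, we can write $U_{ij}=U_{ij}^{(1)}+U_{ij}^{(2)}$, where

$$U^{(k)}_{ij}=w_j\Big\{\frac{h_k(X_{ij})}{r_j(X_{ij})}-\int h_k\Big\},\qquad k=1,2.$$

Given $\theta$, these variables are centered and are independent across $(i,j)$. Using $r_j\ge w_j^2(p+q)$ and $w_j\le1/2$, we get

$$\mathbf E(U^{(1)}_{ij})^2\le\|h_1\|_*^2,\qquad\mathbf E|U^{(2)}_{ij}|\le\|h_2\|_1,\qquad\mathbf E|U_{ij}|\le\mathrm{TV}. \tag{18}$$

Let $\mu,\mu'$ be the output laws on two neighboring databases. Pointwise,

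$$|\mu-\mu'|\le(e^\epsilon-1)\mu'+(\mu-e^\epsilon\mu')_++(\mu'-e^\epsilon\mu)_+,$$

and each of the last two terms has total mass at most $\delta$. Thus every function $z$ of the output satisfies

$$\mathbf E_\mu z\le\mathbf E_{\mu'}z+2\epsilon\,\mathbf E_{\mu'}|z|+2\delta\max|z|. \tag{19}$$

Fix $i$, and let $T'$ be the output when row $i$ is replaced by a conditionally independent copy. Given $\theta$, the vector $T'$ is independent of the original row $i$. We apply (19) conditionally on $\theta$ and both databases, and then average.

Suppose first that $K\ge n\epsilon^2$. Take $z(T)=\sum_jT_jU_{ij}$. Then $\mathbf Ez(T')=0$, and (18) gives

$$\mathbf E|z(T')|\le\sqrt K\|h_1\|_*+K\|h_2\|_1=K\Lambda(K),\qquad\mathbf E\max|z|\le K\,\mathrm{TV}.$$

Hence (17) yields $1-R(T)\le2\pi\Gamma+2\pi n\delta\,\mathrm{TV}$. If $\delta\le\epsilon/\sqrt K$, then $n\delta\,\mathrm{TV}\le\Gamma$ by (8).

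Suppose next that $K<n\epsilon^2$. For each $j$, the Cauchy–Schwarz inequality gives

$$\mathbf E\Big[T_j\sum_iU^{(1)}_{ij}\Big]\le\sqrt n\|h_1\|_*=n\epsilon\|h_1\|_*/\sqrt m.$$

Applying (19) with $z(T)=T_jU^{(2)}_{ij}$ gives $\mathbf E[T_jU^{(2)}_{ij}]\le2(\epsilon+\delta)\|h_2\|_1\le4\epsilon\|h_2\|_1$. So $1-R(T)\le4\pi\Gamma$, which completes the proof of (9).

For (10), draw $\theta$ uniformly from $\{0,1\}^K$, and let $A$ be the fraction of indices with $T_j=\theta_j$. Then

$$1-R(T)/2\le\mathbf EA\le1/2+t+\tfrac12\mathbf P(A>1/2+t).$$

If $T$ is run on a fixed database instead, Hoeffding's inequality bounds the last probability by $e^{-2t^2K}$. Transferring this bound by (5) proves (10). □

*Proof of Theorem 3.* If $\tau<10$, then $n\epsilon$ is bounded and all three claims are trivial. Assume $\tau\ge10$, so that $N\ge50$ and $\tau\ge n\epsilon/80$.

(a) Primes denote quantities computed from a neighboring matrix. Lemma 2(a) shows that $W_k$ is nonincreasing in $k$ and that $W_{k+1}\le W'_k$. So the ratio $V_{N-r}/V_{3N+r}$ is nondecreasing in $r$. Its primed value at $r$ is at most its unprimed value at $r+1$. By symmetry, $|\chi-\chi'|\le1$.

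Both $\log\operatorname{sig}$ and $\log(1-\operatorname{sig})$ are $1$-Lipschitz. Therefore

$$\phi\le e^\eta\phi'+2\eta e^{-\tau/2},\qquad1-\phi\le e^\eta(1-\phi'). \tag{20}$$

Let $W(\sigma)=\sum_{k=N}^{3N}e^{\eta k}W_k(\sigma)$ and $Z=\sum_\sigma W(\sigma)$. Shifting the index gives

$$W(\sigma)\le e^\tau W_N(\sigma)+e^\eta W'(\sigma). \tag{21}$$

If $\phi>0$, then $\chi\ge1$, and so $V_N\le e^\tau V_{3N}$. Since $Z\ge V_{3N}e^\tau(e^{2\tau}-1)/\eta$, it follows that

$$e^\tau V_N/Z\le\delta_0:=2\eta e^{-\tau}.$$

Suppose both $\phi$ and $\phi'$ are positive. Summing (21) with the two matrices exchanged gives $Z'\le\delta_0Z'+e^\eta Z$, and hence $Z'\le e^{2\eta}Z$. Then (21) gives $\mu_Y(E)\le\delta_0+e^{3\eta}\mu_{Y'}(E)$ for every $E\subseteq\Sigma$. Together with (20), this yields

$$\phi\,\mu_Y(E)\le e^{4\eta}\phi'\mu_{Y'}(E)+3\eta e^{-\tau/2}. \tag{22}$$

If $\phi=0$ or $\phi'=0$, inequality (22) follows directly from (20).

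The output $\perp$ is covered by the second inequality in (20), and mixing with a fixed distribution preserves these bounds. Thus $\mathcal S$ is $(4\eta,3\eta e^{-\tau/2})$-DP. This proves the claim when $\log(\epsilon/\delta)\le n\epsilon/320$.

If instead $\log|\Sigma|\le n\epsilon/320\le\tau/4$, every $\sigma$ has probability at least $e^{-3\tau/8}\ge3e^{-\tau/2}$ on every input. Its probabilities on neighboring inputs then have ratio at most $e^{4\eta}+\eta\le e^\epsilon$. So $\mathcal S$ is $(\epsilon,0)$-DP.

(b) Let $u(\sigma)=\mathbf ES_1(\sigma)$ and $Z_0=\sum_\sigma e^{\kappa u(\sigma)}$. Define

$$D(\sigma)=32+\frac1{4N}\sum_i|S_i(\sigma)-u(\sigma)|,\qquad H=\frac1{Z_0}\sum_\sigma e^{\kappa u(\sigma)+\kappa D(\sigma)}.$$

Lemma 2(b) gives $V_0\le Z_0H$. With the Cauchy–Schwarz inequality it also gives

$$V_{4N}\ge\sum_\sigma e^{\kappa u(\sigma)-\kappa D(\sigma)}\ge Z_0/H.$$

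For fixed $\sigma$, the variable $S_i-u$ is a sum of independent centered terms bounded by $2$, with total variance at most $1$. The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbf Ee^{|S_i-u|/2}\le2e^{1/4}\le e$.

Since $\kappa/(4N)\le1/2$, Jensen's inequality and independence of the rows give $\mathbf Ee^{\kappa D(\sigma)}\le e^{36\kappa}=e^{\tau/4}$. Hence $H\le e^{\tau/2}$ except with probability $e^{-\tau/4}$. On that event $V_0\le e^\tau V_{4N}$, so $\chi=N$ and $1-\phi\le2e^{-\tau/2}$. This proves (b).

(c) Condition on all columns outside the group of $j$ and $j'$. Let $\sigma^-$ range over the choices in the other groups, and let $S(\sigma^-)$ be the sum of those columns. For $y\in[-1,1]^{8N}$ define

$$G(y)=\log\sum_{\sigma^-}\sum_{k=N}^{3N}\exp\{\eta k+\kappa L_k(S(\sigma^-)+y)\}.$$

The probability that $\mu_Y$ chooses $j'$ is at most $\exp\{G(Y_{\cdot j'})-G(Y_{\cdot j})\}$.

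Write $\langle\cdot\rangle_y$ for the average over $(\sigma^-,k)$ with weights proportional to these summands. By Lemma 2(b), changing one coordinate of $y$ multiplies each normalized weight by at least $e^{-\kappa/N}\ge1/2$. For $z_0\le z_1$, let $d_i\ge0$ be the $i$th difference in Lemma 2(c), with $s=S(\sigma^-)$. Jensen's inequality gives

$$G(y^{i,z_1})-G(y^{i,z_0})=\log\langle e^{\kappa d_i}\rangle_{y^{i,z_0}}\ge\frac\kappa2\langle d_i\rangle_y.$$

Summing over $i$ and applying Lemma 2(c), we obtain

$$\sum_i\{G(y^{i,z_1})-G(y^{i,z_0})\}\ge\kappa(z_1-z_0)/4. \tag{23}$$

Let $Q_1,Q_0$ be the entry laws of columns $j,j'$. By stochastic domination they have a coupling $(z_1,z_0)$ with $z_1\ge z_0$. Let $y$ be independent of this pair, with independent coordinates of law $(1-t)Q_0+tQ_1$. The derivative of $\mathbf EG(y)$ in $t$ is the expectation of the left side of (23). Integrating over $t\in[0,1]$ gives

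$$\mathbf EG(Y_{\cdot j})-\mathbf EG(Y_{\cdot j'})\ge\kappa\Delta/4.$$

The function $G$ is $\kappa/(4N)$-Lipschitz in each coordinate. For either column, its Doob martingale therefore has increments bounded by $B=\kappa/(2N)$ and total conditional variance at most $V=\kappa^2v/(2N)$. Freedman's inequality [24] bounds the probability of a deviation of size $x$ by $2\exp\{-x^2/(2V+2Bx)\}$.

Take $x=\kappa\Delta/16$. Except with probability $4\exp(-cn\min\{\Delta,\Delta^2/v\})$, we get $G(Y_{\cdot j})-G(Y_{\cdot j'})\ge\kappa\Delta/8$. So $\mathcal S$ chooses $j'$ with probability at most

$$4e^{-cn\min\{\Delta,\Delta^2/v\}}+e^{-\kappa\Delta/8}+e^{-\tau/8}.$$

Since $\kappa\ge cn\epsilon$, $\epsilon\le1$ and $\Delta\le2$, this proves (c). □

*Proof of Theorem 2.* Take $f$ from Lemma 1 with $m=K\vee n\epsilon^2$. Generate independent synthetic variables $\xi_{ij}\sim(p+q)/2$. Form $K$ groups, where group $j$ contains the columns $(f(X_{ij}))_i$ and $(f(\xi_{ij}))_i$. Run $\mathcal S$, and put $T_j=1$ exactly when it chooses the first of these columns. Since $\log|\Sigma|\le K$, Theorem 3(a) gives privacy.

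For every $\theta$, all entries have second moment at most $1/m\le1/K$. Thus $\mathbf P(\perp)\le Ce^{-cn\epsilon}$.

Because $fh\ge0$, every nondecreasing function $\varphi$ satisfies $\int\{\varphi(f)-\varphi(0)\}h\ge0$. So the data column stochastically dominates the synthetic column when $\theta_j=1$, and the reverse holds when $\theta_j=0$. In both cases the mean gap is $\Delta=\Lambda(m)/2$.

We have $n\epsilon\Delta=\Gamma/2$ and $nm\Delta^2\ge\Gamma^2/4$. Theorem 3(c) now bounds each error probability by $Ce^{-c\min\{\Gamma,\Gamma^2\}}+Ce^{-cn\epsilon}$. This is at most $Ce^{-c\Gamma}$, because $\min\{\Gamma,\Gamma^2\}\ge\Gamma-1$ and $\Gamma\le2n\epsilon$. □

*Proof of Corollary 1.* Let $F(x)=x\epsilon\Lambda(x\epsilon^2)$ and $x_1=\inf\{x>0:F(x)\ge1\}$. Then $\Gamma=\min\{F(n),n\epsilon\Lambda(K)\}$. By (8), $F(tx)\ge\sqrt tF(x)$ for $t\ge1$, and $x_1\ge1/(2\epsilon\,\mathrm{TV})$.

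If $R(T)\le1/3$, Theorem 1 gives $\Gamma\ge1/(6\pi)$. Hence $n\ge cx_1$, $n\ge c/(\epsilon\Lambda(K))$ and $n\epsilon\ge c$. Inequality (10) with $t=1/6$ gives

$$n\epsilon\ge\min\{K/18,\log(\epsilon/\delta)\}-\log6.$$

Combined with $n\epsilon\ge c$, this gives $n\epsilon\ge c\min\{K,\log(\epsilon/\delta)\}$.

Conversely, Theorem 2 gives $R(T)\le1/3$ once $n$ exceeds a large constant times the sum of these three lower bounds. This proves (11) with $x_1$ as its first term. For $K=1$ and $\delta=0$, the other two terms are $O(x_1)$ by (8). So $x_1\asymp n^*(1,\epsilon,0)$. □

*Proof of Theorem 4.* In every call, $\log|\Sigma|\le J\log(d+1)\le J\ell$. By admissibility and Theorem 3(a), each call is $(\epsilon,\delta)$-DP given the earlier outputs. A changed row belongs to at most one block, and later calls depend on that block only through its output. Hence $T^*$ is $(\epsilon,\delta)$-DP.

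We analyze each call conditionally on the past, of which its block is independent. Consider two columns in one group whose Bernoulli parameters are at most $P_0(I)+2\Delta$ and differ by at least $\Delta/2$. Their variances are at most $1/(J\vee n\epsilon^2)$, and their mean gap is at least $w\Delta/2$. Since $n\epsilon w\Delta\ge\ell^5$ and $n'\ge n/(4\ell^4)$, Theorem 3(c) shows that the column with the smaller parameter is chosen with probability at most $Ce^{-c\ell}$.

Apply this to a null feature and the synthetic column in its group. A union bound shows that the probability of any false rejection is at most $2\ell^4dCe^{-c\ell}=o(1)$.

For power, take the power of two $J\in[2K,4K)$, which is admissible for large $n$, and fix $I$. Suppose that at the start of level $\Delta$ every active feature has $F_j(I)\le P_0(I)+2\Delta$. This holds at $\Delta=1/2$. All variances at this level are then at most $1/J$. Also $n'\epsilon\ge\ell/4$, so $\mathbf P(\perp)\le Ce^{-c\ell}$ in each call.

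Consider an active feature with $F_j(I)\ge P_0(I)+\Delta$. With probability at least $1/2$, its group contains no other non-null feature. It then exceeds every other column in its group by the required gap, and is chosen with probability at least $1-C(d+1)e^{-c\ell}$. So it survives all $\ell$ repetitions with probability at most $(2/3)^\ell$.

If all such features are removed, the hypothesis holds at the next level. By induction and a union bound, with probability $1-o(1)$ the procedure rejects every feature whose excess $F_j(I)-P_0(I)$ is at least some executed level $\Delta$, for some $I$.

Finally, suppose (14) holds with excess $D<1$. Take a dyadic $\Delta\in(D/2,D]$. Then

$$n\epsilon\Delta\ge\tfrac12\ell^{11}\big(1+\sqrt{mP_0(I)}\big),\qquad n\epsilon\Delta\ge\ell^{11/2}\sqrt{m\Delta/2}.$$

Since $1/w\le1+2\sqrt{mP_0(I)}+\sqrt{8m\Delta}$, we have $n\epsilon w\Delta\ge\ell^5$ for large $n$. The product $w\Delta$ is increasing in $\Delta$, so the procedure does not stop before this level. □

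*Proof of Theorem 5.* Write $\Psi=\Psi(\omega)$, and note that $m=K\vee n\epsilon^2=n^{\nu+o(1)}$. Since $\delta\le1/n$ and $\gamma<1$, we have $\log(\epsilon/\delta)=n^{b+o(1)}$ when $\delta>0$. Under the substitution $x=u\sqrt{2\log n}$, condition (3) gives, uniformly in $u$,

$$p(x)dx=n^{-u^2+o(1)}du,\qquad g_n(x)dx=n^{\alpha(u)-u^2+o(1)}du. \tag{24}$$

(a) Choose $\zeta>0$ with $3\zeta<\min\{\Psi,\beta^*-\beta\}$. By (4), there are $s\in[0,\omega]$ and a bounded set $U$ of positive measure, lying on one side of zero, on which

$$s\le u^2\wedge\omega\le s+\zeta,\qquad\alpha(u)-u^2+(u^2\wedge\omega)/2>\Psi-\zeta.$$

By (24), the set $\sqrt{2\log n}\,U$ has $g_n$-probability at least $n^{\Psi-2\zeta-s/2}$ for large $n$. This forces $s>0$.

The same set lies in a half-line of null probability at most $n^{-s}/2$. It therefore lies in some $I\in\mathcal I$ with $P_0(I)\le n^{-s}$. For every feature with $\lambda_j\ge n^{-\beta}$ and all large $n$,

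$$F_j(I)-P_0(I)\ge\tfrac12n^{-\beta+\Psi-2\zeta-s/2}\ge\tfrac12n^{\gamma-1+(\nu-s)/2+\zeta}.$$

The three terms in (14) have exponents at most $\gamma-1$, $\gamma-1+(\nu-s)/2$ and $\nu-2+2\gamma$. The middle one is the largest, because $s\le\nu$ and $s\le2-2\gamma-\nu$. So (14) holds. The remaining hypothesis of Theorem 4 follows from $\min\{a,b\}<1-\gamma$.

(b) Given a procedure for $d$ features, fill $d-K$ columns with simulated null data. This gives an $(\epsilon,\delta)$-DP procedure for (1) with $q=(1-n^{-\beta})p+n^{-\beta}g_n$. It suffices to show that its risk is at least $1-o(1)$.

If $\min\{a,b\}>1-\gamma$, use (10) with $t=n^{-\zeta}$ for a small $\zeta>0$. In the other cases we use (9). There $n\delta\,\mathrm{TV}\le n^{-\beta}\to0$, so we need only show that $\Gamma\to0$. If $a>2-2\gamma$, this follows from $\Gamma\le n\epsilon\sqrt{2/K}$.

It remains to treat $\omega>0$ and $\beta>\beta^*$. Put $x_0=\sqrt{2\omega\log n}$. For almost every $u$ with $u^2\le\omega$, we have $2\alpha(u)-u^2\le2\Psi$. By (24) and $\Psi\ge0$,

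$$I_1:=\int_{|x|\le x_0}\frac{h^2}{p}\le n^{2(\Psi-\beta)+o(1)}.$$

For almost every $u$ with $u^2>\omega$, we have $\alpha(u)-u^2\le\Psi-\omega/2$. Since $g_n$ is a density, (24) shows that $\int n_0^{\alpha(u)-u^2}du<\infty$ for some fixed $n_0$. On this range, for $n\ge n_0$,

$$n^{\alpha(u)-u^2}\le(n/n_0)^{\Psi-\omega/2}\,n_0^{\alpha(u)-u^2}.$$

Together with $P_0(|x|>x_0)\le n^{-\omega}$, this gives

$$I_2:=\int_{|x|>x_0}|h|\le n^{\Psi-\beta-\omega/2+o(1)}.$$

If $\omega=\nu$, apply (7) with $h_1=h\mathbf 1\{|x|\le x_0\}$. We obtain

$$\Gamma\le n\epsilon\big(\sqrt{I_1/m}+I_2\big)\le n^{\beta^*-\beta+o(1)}\to0.$$

If $\omega<\nu$, then $\omega=2-2\gamma-\nu$ and $\beta^*=\omega/2+\Psi$. Apply (7) with $h_1=h$, using $h^2/(p+q)\le|h|$ for $|x|>x_0$. We obtain

$$\Gamma^2\le\frac{(n\epsilon)^2}{m}(I_1+I_2)\le n^{2(\beta^*-\beta)+o(1)}+n^{\beta^*-\beta+o(1)}\to0.\qquad\square$$
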